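\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Cover}{\mathtt{Cover}}
\newcommand{\Sample}{\mathtt{Sample}}
\newcommand{\Test}{\mathtt{Test}}
\newcommand{\Sweep}{\mathtt{Sweep}}

\title{Stone Age Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stone age model, every node of a network runs the same randomized
finite state machine, so it cannot even store its degree. Such networks are
known to break symmetry efficiently. We show that they can also optimize, on
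arbitrary graphs and in polylogarithmic time. They find a vertex cover whose
expected size is at most twice the optimum, and a dominating set whose expected
size is $O(\log\Delta)$ times the optimum, where $\Delta$ is the maximum
degree. Under standard hardness assumptions, a centralized polynomial time
algorithm cannot improve the first constant or the order of the second ratio.

Both results extend to whole classes of problems. The ratio $O(\log\Delta)$
holds for every monotone covering problem in which a node checks its constraint
by counting chosen neighbors up to a constant. For labeling problems with
constraints on the edges, where every node has a universally compatible label
and at most one label of cost zero, the network solves the linear programming
relaxation within an expected factor $1+\varepsilon$. Using tentative outputs,
which the model permits, it then rounds the solution to within $\varepsilon$ of
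the integrality gap. In particular, it finds an independent set of nearly
maximum expected size in every bipartite graph.
\end{abstract}

\section{Introduction}

The theory of local distributed algorithms has two main branches. One concerns
symmetry breaking, with maximal independent set (MIS) and coloring as its
standard problems. The other concerns optimization, with minimum vertex cover
and minimum dominating set in that role. When the nodes are computers, both
branches admit algorithms with polylogarithmic run-time~\cite{KMW}.

Emek, Smula, and Wattenhofer~\cite{ESW} asked how much of this survives when
the nodes are as simple as biological cells. In their model of \emph{networked
finite state machines (nFSM)}, also called the \emph{stone age} model, one
automaton of constant size has to serve every node of every graph. They
answered the question for the first branch by computing an MIS in time
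$O(\log^2 n)$ and by $3$-coloring trees in time $O(\log n)$. The present paper
deals with the second branch.

\paragraph{Optimizing without Numbers.}
Distributed approximation algorithms do arithmetic. For vertex cover, they
typically build a maximal matching or put weights on the edges. For dominating
set, they count undominated neighbors and compare the counts. An nFSM node
cannot name one of its edges or hold a number that grows with its degree. Of
all the neighbors in a given state, it perceives only whether there are none,
one, two, and so on up to a constant. Nor does an MIS help: on a star, the
leaves form an MIS that is a dominating set $\Delta$ times too large, and the
center forms an MIS whose complement is a vertex cover $\Delta$ times too
large.

Our protocols never store the numbers on which their analysis relies. Edge
weights and prices exist only as probabilities of events, and the nodes react
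to the events themselves.

\paragraph{Results.}
All protocols below work in the asynchronous model of~\cite{ESW}, with no
leader and no knowledge of $n$ or $\Delta$. The number of states depends on the
problem and on the accuracy $\varepsilon$, but not on the graph. Solutions are
always feasible, and approximation ratios hold in expectation.

We begin with a $2$-approximation of minimum vertex cover in time
$O(\log^2 n)$ (Section~\ref{sec:vc}). Under the Unique Games Conjecture, any
smaller constant is NP-hard to achieve~\cite{KR}. It is noted in~\cite{ESW}
that maximal matching, the usual route to this ratio, requires a change in the
model. We get around this by sampling a vertex cover in which the probability
of each node is \emph{exactly} its load in some fractional matching.

This property lets the network solve linear programs (Section~\ref{sec:lp}).
Suppose that each node has to pick a label from a constant size list, that
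adjacent labels must be compatible, and that the total cost is to be minimized.
Assume that each list has a label compatible with all labels, and at most one
label of cost zero. For every such problem, we compute a feasible solution of
the basic linear programming relaxation within a factor $1+\varepsilon$ of its
optimum, in time $O(\log^2 n)$. We then round it, and obtain a
$(\rho+\varepsilon)$-approximation, where $\rho$ is the integrality gap of the
problem (Section~\ref{sec:round}). On bipartite graphs, this yields
approximation schemes for minimum vertex cover and maximum independent set,
even if the bipartition is not given. The rounding stage is the only place
where a node may revise its output before the whole network has finished.

Finally, we give an $O(\log\Delta)$-approximation of minimum dominating set in
time $O(\log^5 n)$ (Section~\ref{sec:ds}). No polynomial time algorithm has a
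ratio of smaller order unless $\mathrm{P}=\mathrm{NP}$~\cite{CC}. The same
bounds hold for every monotone covering problem whose constraints are given by
bounded counts in the neighborhoods. We do not reach the sharp constant of the
greedy algorithm, and we do not claim that our run-times are optimal.

\paragraph{Related Work.}
Efficient stone age protocols have been developed for MIS under topology
changes~\cite{EU}, for self-stabilizing MIS on restricted graph
families~\cite{GZ}, and for leader selection~\cite{AEK1}. The computational
power of the model and its relatives is studied in~\cite{AEK2,CGHE}. Brinker,
Emek, and Louidor~\cite{BEL} compute a maximal matching in a stronger model
that has an automaton on every half-edge. We are not aware of an earlier
efficient stone age protocol for vertex cover or dominating set on general
graphs with a ratio of smaller order than $\Delta$.

In message passing models, the ratios that we obtain are well known. See
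Koufogiannakis and Young~\cite{KY} for vertex cover, Jia, Rajaraman, and
Suel~\cite{JRS} for dominating set, and Kuhn, Moscibroda, and
Wattenhofer~\cite{KMW} for covering and packing programs. Approximation schemes
for bipartite vertex cover appear in~\cite{GS,FK}, and need $\Omega(\log n)$
rounds~\cite{GS}. Closest in spirit is the work of \AA strand and
Suomela~\cite{AS}, who $2$-approximate vertex cover in anonymous broadcast
networks. Their algorithm is deterministic, but its memory and messages grow
with $\Delta$, and it takes $O(\Delta^2)$ rounds on unweighted graphs. In the
beeping model, a maximal matching takes $\Omega(\Delta\log n)$ rounds even with
unbounded memory~\cite{Davies}.

Several of our tools are borrowed. Competitions between geometric random
variables come from~\cite{ESW}, and the count of removed edges in
Section~\ref{sec:vc} follows~\cite{MRSZ}. Charging the two ends of an edge
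equally in expectation goes back to Pitt~\cite{Pitt}. Ahn and Guha~\cite{AG}
boost maximal matchings to nearly optimal solutions in a constant number of
streaming passes; our boosting uses the standard analysis of proximal gradient
descent~\cite{DuchiSinger}. Rounding all nodes of equal fractional value alike
is due to Kumar et al.~\cite{KMTV}, and the random heights that coordinate the
rounding are those of Miller, Peng, and Xu~\cite{MPX}. Section~\ref{sec:ds}
follows the outline of parallel greedy set cover with slowly rising
probabilities~\cite{BRS,GMRV}, and its test resembles approximate counting by
constant depth circuits~\cite{Ajtai}.

\section{Model}\label{sec:model}

The network is an undirected graph $G=(V,E)$ with $n$ nodes and maximum degree
$\Delta$. We write $B(v,r)$ for the set of nodes within distance $r$ of $v$,
including $v$. In asymptotic bounds, $\log\Delta$ stands for $\log(\Delta+2)$.

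\paragraph{Communication and Execution.}
All nodes run one randomized finite state machine, and the initial state of a
node encodes its input. A node transmits letters of a finite alphabet to all
its neighbors at once, and each port retains the last letter delivered to it.
A node can count the ports that hold a given letter up to a constant $b$. An
adversary, oblivious to the coin tosses, determines the step lengths and the
delays, and time is measured in units of the longest of these.

By the two simulation theorems in \cite[Section~3]{ESW}, at a constant factor
in run-time, we may assume synchronous rounds in which a node sees, for every
state, the number of its neighbors in that state, truncated at $b$. In the
underlying asynchronous execution, the numbers of rounds completed by adjacent
nodes differ by at most one at every moment.

\paragraph{Correctness and Run-Time Measures.}
An \emph{output configuration} is one in which all nodes are in output states.
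A protocol must reach one with probability $1$, and every output configuration
that it reaches must describe a feasible solution. Run-time bounds hold both in
expectation and with high probability. A node is allowed to leave an output
state. If no node ever withdraws or changes an output, we say that the outputs
are \emph{final}.

In our protocols, all output configurations of an execution describe the same
solution, and its distribution does not depend on the adversary. A protocol for
a minimization problem is an \emph{$\alpha$-approximation} if the expected cost
of this solution is at most $\alpha\cdot\OPT$, where $\OPT$ is the optimal
cost.

\section{Convenient Transformations}\label{sec:tools}

\subsection{Nested Loops}

We describe our protocols as programs whose loops run until a condition holds
in the whole network. No node can detect such a condition, so this needs
justification.

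A \emph{local program} gives each node constantly many variables of constant
range. It is built from \emph{steps}, which are synchronous rounds, by
sequencing and by loops of the form ``while some node is busy, execute the
body''. Each loop has its own notion of being busy, subject to two rules.

\noindent\textbf{(L1)} No node becomes busy while the loop runs.

\noindent\textbf{(L2)} A node that is busy when an inner loop starts is within
distance $1$ of a node that was busy when the current iteration of the
enclosing loop started.

Loops are nested to depth at most $5$. An iteration of a loop at depth $k$ is
executed by the nodes within distance $10-k$ of those that are busy at its
start. The other nodes are idle and invisible. Our loop bodies involve only
nodes within distance $5$ of the busy ones, so in the analysis we may pretend
that all nodes take part. The \emph{length} of an execution is its total number
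of steps.

\begin{lemma}\label{lem:loops}
Every local program is implemented by an nFSM protocol with final outputs, in
time proportional to the length of its execution.
\end{lemma}

\begin{proof}
By (L1) and (L2), the participants of an iteration are among those of the
previous iteration or, for a first iteration, of the enclosing one. They can
therefore identify themselves by a constant number of flooding steps. We add
these steps to the program, and we end every loop body with an idle step.

Each node $v$ takes part in a subsequence of the global execution. Let
$\nxt(v)$ be the first step of this subsequence that $v$ has not executed, or
$\infty$ if there is none. In the protocol, $v$ executes $\nxt(v)$ as soon as
no neighbor $u$ has $\nxt(u)<\nxt(v)$. Consequently,
\begin{equation}\label{eq:order}
\text{no neighbor of $v$ has executed a step later than $\nxt(v)$.}
\end{equation}
Node $v$ displays its variables, the place of $\nxt(v)$ in the program text,
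and the iteration numbers modulo $3$ of the loops around that place. It also
displays the place of its last step and its variables before that step. We
check that this finite information suffices.

If $\nxt(u)$ and $\nxt(v)$ lie in the same run of a loop, for adjacent $u$ and
$v$, then their iteration numbers differ by at most one. Otherwise one of the
nodes has executed the idle step of an intermediate iteration, contrary
to~\eqref{eq:order}. Hence $v$ can compare $\nxt(u)$ with $\nxt(v)$, working
from the outermost loop inward.

Now let $v$ execute a step $s$ that is not idle. The neighbors that take part
in $s$ are those with $\nxt(u)=s$, and those with $\nxt(u)>s$ whose last step
was $s$. The latter are recognized by the place of their last step. Indeed, if
that step were an earlier occurrence of the same place, then $\nxt(u)$ would
lie in the same iteration as that occurrence, and hence before $s$. So $v$ sees
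the correct input for $s$.

By induction on $t$, the first $t$ steps of the global execution are complete
after $t$ rounds.
\end{proof}

Each loop in this paper, whatever happened before it, makes more than
$c\log n+t$ iterations with probability at most $2^{-t/c}$, for a constant $c$.
A program of depth $k$ therefore has run-time $O(\log^k n)$. The bound in
expectation follows by conditioning on each iteration in turn, and the high
probability bound follows by a union bound.

\subsection{Lifetimes}

A \emph{lifetime} is a random variable $X\in\{1,2,\dots\}$ with
$\Prob(X>k)=2^{-k}$. A node realizes it with one bit: it starts \emph{alive},
and in each iteration of a loop it dies with probability $1/2$. Distinct
lifetimes are independent.

\begin{observation}\label{obs:raise}
Let $M$ be the maximum of finitely many independent geometric random variables
with ratio $q$, each shifted by an arbitrary integer. For all integers $t$ and
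$j\ge1$, the probability that $M=t+j$ and that the largest variable exceeds all
others by at least $j$ is at least $q^j\,\Prob(M=t)$.
\end{observation}

\begin{proof}
Add $j$ to the first variable that attains the maximum. This map on outcomes is
injective and multiplies probabilities by $q^j$.
\end{proof}

Let $\phi(m)$ be the probability that the first of $m$ lifetimes strictly
exceeds the others. By symmetry and Observation~\ref{obs:raise},
\begin{equation}\label{eq:phi}
1/2\;\le\; m\,\phi(m)\;\le\;1 .
\end{equation}

\section{Vertex Cover}\label{sec:vc}

A \emph{fractional matching} assigns weights $y_{uv}\ge0$ to the edges so that
the \emph{load} $\sum_u y_{uv}$ of every vertex $v$ is at most $1$. Its total
weight is a lower bound on the size of any vertex cover.

\paragraph{Outline of the Key Technical Ideas.}
A matching algorithm puts the two ends of an edge into the cover together. We
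give up this coordination. It is enough that $v$ enters the cover because of
$u$ with the same \emph{probability} with which $u$ enters because of $v$. We
design a competition in which this probability depends only on the sum of the
two degrees, although neither node knows either degree.

For later use, we work on a graph $H$ \emph{carried by} $G$. This means that
each node hosts a constant number of vertices of $H$, that edges of $H$ join
vertices on adjacent nodes only, and that the edges between two adjacent nodes
are determined by their states. With $b=2$, a vertex of $H$ can tell whether it
has zero, one, or more neighbors in any given set of states.

\paragraph{Procedure $\Cover$.}
The procedure builds a set $C$, initially empty. Let $F$ be the set of edges of
$H$ with no end in $C$. Let $N_F(v)$ be the neighborhood of $v$ in $F$, and let
$d_v=|N_F(v)|$. While $F\neq\emptyset$, we execute the following \emph{phase},
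in which the vertices with $d_v>0$ are busy.

Each busy vertex $a$ draws two lifetimes $X_a$ and $Y_a$. We say that $v$ is
\emph{hit by} $u\in N_F(v)$ if
\[
X_u>X_a\ \text{ for all } a\in N_F(v)\setminus\{u\},
\qquad\text{and}\qquad
X_u>Y_a\ \text{ for all } a\in N_F(u).
\]
At the end of the phase, the vertices that were hit join $C$.

A phase is an inner loop that runs all lifetimes simultaneously, and whose busy
vertices are those alive in $X$ or in $Y$. Vertex $v$ is hit exactly when,
after some iteration, it has a single $X$-alive neighbor in $F$, and this
neighbor has no $Y$-alive neighbor in $F$. This is checked in two steps.

\begin{lemma}\label{lem:cover}
Procedure $\Cover$ has run-time $O(\log^2 n)$ and returns a vertex cover $C$ of
$H$. There is a fractional matching $y$ of $H$ such that
$\Prob(v\in C)=\sum_u y_{uv}$ for every vertex $v$.
\end{lemma}

\begin{proof}
Condition on $F$ at the start of a phase, and let $uv\in F$. The event that $v$
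is hit by $u$ says that $X_u$ is the strict maximum of $d_u+d_v$ lifetimes. Its
probability is $\phi(d_u+d_v)$, which is symmetric in $u$ and $v$.

Let $y_{uv}$ be the probability that $v$ is hit by $u$ in some phase. Summing
over the phases gives $y_{uv}=y_{vu}$. A vertex is hit in at most one phase and
by at most one neighbor, so $\sum_u y_{uv}=\Prob(v\in C)\le1$.

By~\eqref{eq:phi}, the expected sum of the degrees of the vertices hit in a
phase is
\[
\sum_{uv\in F}(d_u+d_v)\,\phi(d_u+d_v)\;\ge\;|F|/2 .
\]
This sum counts each newly covered edge at most twice. So a phase reduces
$\E|F|$ to at most $3/4$ of its value, and Lemma~\ref{lem:loops} applies with
depth $2$.
\end{proof}

For $H=G$, the expected size of $C$ is twice the total weight of $y$.

\begin{theorem}\label{thm:vc}
There is an nFSM protocol with final outputs that $2$-approximates minimum
vertex cover on every graph, with run-time $O(\log^2 n)$.
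\end{theorem}

\section{Linear Programs}\label{sec:lp}

A \emph{pairwise problem} consists of a set $\Sigma$ of $s$ labels, a cost
function $w:\Sigma\to[0,1]$, a symmetric \emph{compatibility} relation on
$\Sigma$, and a family of subsets of $\Sigma$ called \emph{lists}. Every list
must contain a \emph{safe} label, which is compatible with all labels,
including itself. It must contain at most one label of cost zero, called its
\emph{free} label. Let $w_0$ be the least positive cost (if there is none, the
problem is trivial).

An instance is a graph in which each node $v$ receives a list $\Sigma_v$ as its
input. The nodes have to choose labels from their lists, of minimum total cost,
so that adjacent nodes have compatible labels. Vertex cover has the safe label
\emph{in} and the free label \emph{out}. Other examples are vertex cover with
weights from a fixed finite set, and the assignment of power levels
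$0,\dots,k$ so that the levels at the ends of each edge sum to at least $k$.

A \emph{conflict} is a pair $(A,B)$ of nonempty sets of labels such that no
label in $A$ is compatible with a label in $B$. Safe labels occur in no
conflict. The \emph{relaxation} asks for a probability distribution $x_v$ on
each $\Sigma_v$, minimizing $w(x)=\sum_v\langle w,x_v\rangle$ subject to
\begin{equation}\label{eq:lp}
x_u(A)+x_v(B)\le1\qquad\text{for every edge $uv$ and every conflict $(A,B)$.}
\end{equation}
By Hall's theorem, \eqref{eq:lp} says that $x_u$ and $x_v$ have a coupling
supported on compatible pairs, so this is the usual basic relaxation. Let $x^*$
be an optimal solution and let $\LP=w(x^*)$.

\paragraph{Outline of the Key Technical Ideas.}
We run gradient descent on a Lagrangian whose multipliers form a fractional
matching on the violated constraints. The multipliers live on edges and cannot
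be stored. However, the gradient at a node depends only on its loads, and
Procedure $\Cover$ gives an unbiased one-bit estimate of each load. A constant
number of iterations suffices, so a node can remember all its estimates. Since
$\LP$ may be far smaller than $n$, all errors must be charged to $\LP$.

\paragraph{The Protocol.}
Fix $\varepsilon,\theta>0$, and let
\[
\Lambda=\frac4\theta,\qquad
\eta=\frac{2}{\Lambda^2 s2^s},\qquad
T=\Big\lceil\frac{1}{\varepsilon\eta w_0}\Big\rceil .
\]
Let $x^1_v$ be the point mass on a cheapest label of $\Sigma_v$. Iteration
$t=1,\dots,T$ is as follows.

Node $v$ hosts a vertex $(v,A)$ for each nonempty $A\subseteq\Sigma$. The graph
$H^t$ joins $(u,A)$ to $(v,B)$ if $uv\in E$, the pair $(A,B)$ is a conflict,
and $x^t_u(A)+x^t_v(B)>1+\theta$. Procedure $\Cover$ computes a vertex cover
$C^t$ of $H^t$. Let $g^t_v\in\mathbb{R}^{\Sigma_v}$ be the sum of the indicator
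vectors of the sets $A\cap\Sigma_v$ with $(v,A)\in C^t$. Then $x^{t+1}_v$ is
the Euclidean projection of
\[
x^t_v-\eta\,(w+\Lambda g^t_v)
\]
onto the distributions on $\Sigma_v$. Let $z^t_v$ be the point mass on a safe
label if $v$ hosts a vertex of $C^t$, and let $z^t_v=x^t_v$ otherwise.

The result is $z=\frac1T\sum_{t=1}^T z^t$. All values held by $v$ are
determined by its list and by fewer than $T2^s$ bits. They therefore come from
a finite set that does not depend on $G$.

\begin{lemma}\label{lem:descent}
The vector $z$ violates no constraint in~\eqref{eq:lp} by more than $\theta$,
and $\E\,w(z)\le(1+\varepsilon)\LP$.
\end{lemma}

\begin{proof}
If $x^t$ violates a constraint by more than $\theta$, then one of its two terms
vanishes in $z^t$. No term is larger in $z^t$ than in $x^t$. Averaging over $t$
gives the first claim.

For the second, regard $w$, $g^t$, and $x^t$ as vectors indexed by the pairs of
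a node and a label in its list. Let $D_t=\|x^t-x^*\|^2$. The defining
inequality of the projection gives
\[
2\eta\,\langle w+\Lambda g^t,\,x^{t+1}-x^*\rangle
\le D_t-D_{t+1}-\|x^{t+1}-x^t\|^2 .
\]
Since
$2\eta\Lambda\langle g^t,x^t-x^{t+1}\rangle
\le\eta^2\Lambda^2\|g^t\|^2+\|x^{t+1}-x^t\|^2$
and $\|g^t\|^2\le s2^s|C^t|$, we obtain
\begin{equation}\label{eq:step}
w(x^{t+1})-\LP+\Lambda\langle g^t,x^t-x^*\rangle
\le\frac{D_t-D_{t+1}}{2\eta}+|C^t| .
\end{equation}

Condition on the earlier iterations, and let $y$ be the fractional matching of
$H^t$ from Lemma~\ref{lem:cover}. Summing over the edges $e=\{(u,A),(v,B)\}$ of
$H^t$,
\[
\E\,\langle g^t,x^t-x^*\rangle
=\sum_e y_e\big(x^t_u(A)+x^t_v(B)-x^*_u(A)-x^*_v(B)\big)
\ge\theta\sum_e y_e=\frac\theta2\,\E|C^t| .
\]
Substituting in~\eqref{eq:step} and summing over $t$ yields
\[
\E\sum_{t=1}^T\big(w(x^{t+1})+|C^t|\big)\le T\cdot\LP+\frac{D_1}{2\eta}.
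\]

Every label of $\Sigma_v$ other than the initial one costs at least $w_0$.
Hence $\|x^1_v-x^*_v\|^2\le2\langle w,x^*_v\rangle/w_0$, and
$D_1\le2\LP/w_0$. Moreover, $w(x^1)\le w(x^{T+1})$ and
$w(z^t)\le w(x^t)+|C^t|$. It follows that
$\E\,w(z)\le\LP+\LP/(\eta w_0T)\le(1+\varepsilon)\LP$.
\end{proof}

\paragraph{Restoring Feasibility.}
For $\theta\le\gamma\le1/4$, define $z^\gamma$ node by node. If $z_v$ has mass
at least $1-\gamma$ on a free label, we \emph{snap} it to that label.
Otherwise, we \emph{trim} it: we remove mass $2\gamma$ from each label, or all
of its mass if it has less, and put the removed mass on a safe label.

We claim that $z^\gamma$ satisfies~\eqref{eq:lp}. Snapping raises a term by at
most $\gamma$. If both nodes of a constraint are snapped, its left side is an
integer that is at most $1+\theta+2\gamma<2$. If $v$ is trimmed, then either
$z^\gamma_v(B)=0$, or $z^\gamma_v(B)\le z_v(B)-2\gamma$ and the left side is at
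most $1+\theta-\gamma\le1$.

Take $J=\lceil4s/(\varepsilon w_0)\rceil$ and $\theta=2^{-J-1}$. The protocol
outputs the average of $z^\gamma$ over $\gamma=2^{-2},\dots,2^{-J-1}$, which is
feasible by convexity. Let $\beta_v$ be the mass of $z_v$ on labels of positive
cost. Node $v$ is trimmed only for $\gamma<\beta_v$, and this costs at most
$2s\gamma$. Snapping does not raise the cost. So the cost of $v$ grows by at
most
\[
\frac{2s}{J}\sum_{\gamma<\beta_v}\gamma
\;\le\;\frac{4s\beta_v}{J}\;\le\;\varepsilon\,\langle w,z_v\rangle .
\]
Rescaling $\varepsilon$, we have proved the following theorem.

\begin{theorem}\label{thm:lp}
For every pairwise problem and every $\varepsilon>0$, there is an nFSM protocol
with final outputs and run-time $O(\log^2 n)$ that computes, on every instance,
a feasible solution of~\eqref{eq:lp} with expected cost at most
$(1+\varepsilon)\LP$.
\end{theorem}

\section{Rounding}\label{sec:round}

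The \emph{integrality gap} $\rho$ of a pairwise problem is the least number
such that $\OPT\le\rho\cdot\LP$ on all instances. It is at most $2/w_0$, since
a node may take its free label when that has mass above $1/2$, and a safe label
otherwise. We show that the network can round with a loss arbitrarily close to
$\rho$.

\paragraph{A Universal Rounding.}
Let $Z$ be the finite set of possible outputs of a node in
Theorem~\ref{thm:lp}. A point $z\in Z$ is a list together with a distribution
on it, of cost $w(z)$. Two points, possibly equal, are \emph{consistent} if
they satisfy~\eqref{eq:lp} for all conflicts. A \emph{rounding} is a map $r$
that assigns to each point a label from its list, so that consistent points
receive compatible labels.

\begin{lemma}\label{lem:minimax}
There is a distribution on roundings with $\E\,w(r(z))\le\rho\,w(z)$ for every
$z\in Z$.
\end{lemma}

\begin{proof}
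Fix positive integers $\mu_z$ and an integer $N>s$. Form an instance with
$N\mu_z$ copies of each point $z$, where distinct copies of consistent points
are adjacent. It has a labeling of cost at most $\rho N\sum_z\mu_zw(z)$. Let
$r(z)$ be a cheapest label among those used on at least two copies of $z$. Then
$r$ is a rounding, and
\[
\sum_z(N\mu_z-s)\,w(r(z))\le\rho N\sum_z\mu_z\,w(z).
\]
There are finitely many roundings. Letting $N\to\infty$, we find one with
$\sum_z\mu_z\big(w(r(z))-\rho\,w(z)\big)\le0$. By scaling and continuity, such
a rounding exists for every probability vector $\mu$. The minimax theorem
completes the proof.
\end{proof}

To use this lemma, neighbors must agree on the random rounding. They will read
it from a random function that changes slowly along the edges.

\paragraph{Heights.}
Fix an even integer $K\ge6$ and a rational $q\in(0,1)$. Each node $v$ draws
$\delta_v\ge0$ with $\Prob(\delta_v\ge k)=q^k$, by tossing one coin per round.
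Define
\[
H_v=\max_u\big(\delta_u-\dist(u,v)\big).
\]
Adjacent nodes have $|H_u-H_v|\le1$. By Observation~\ref{obs:raise}, the
probability that $H_v\equiv i+1 \pmod K$ is at least $q$ times the probability
that $H_v\equiv i \pmod K$. So each residue has probability at most $q^{-K}/K$.

To compute $H_v$, node $v$ keeps a counter $h_v$, initially $0$. It increments
the counter in round $t$ if $t\le\delta_v$, or if some neighbor has
$h_u\ge h_v+2$. Adjacent counters never differ by more than $2$, so it suffices
to store them modulo $K$.

By induction, $h_v\le H_v$ at all times. Conversely, if $\dist(u,v)=d$, then
after round $t$ we have $h_v\ge m$, where $m=\min\{t-2d,\ \delta_u-d\}$. This
is clear for $d=0$ and for $t=0$. Otherwise, by induction, before round $t$ the
counter of $v$ is at least $m-1$, and that of the next node toward $u$ is at
least $m+1$. Hence $h_v=H_v$ for all $v$ after $2\max_u\delta_u=O(\log n)$
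rounds.

Call a node \emph{quiet} if it has completed at least two rounds and has not
incremented its counter in the last two.

\begin{lemma}\label{lem:quiet}
If all nodes are quiet at some moment of the asynchronous execution, then no
counter changes again, and every node has seen the final counters of its
neighbors.
\end{lemma}

\begin{proof}
Let $t_v$ be the number of rounds that $v$ has completed. Suppose that some $v$
increments in a round $t>t_v$, and choose $t$ minimal. Node $v$ did not
increment in round $t-1$. So $t>\delta_v$, and some neighbor $u$ incremented in
round $t-1$. But $t-1\ge t_v\ge t_u-1$, which contradicts either the quietness
of $u$ or the minimality of $t$. Finally, a neighbor $u$ of $v$ made its last
increment by round $t_u-2\le t_v-1$, so $v$ saw the result in round $t_v$.
\end{proof}

\paragraph{The Protocol.}
Arrange the roundings in the support of the distribution from
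Lemma~\ref{lem:minimax} in a cyclic sequence $r_0,\dots,r_{K-1}$. Each rounding
occupies one block, whose length is within $1$ of $K$ times its probability. An
index $i$ is \emph{interior} if $r_{i-1}=r_i=r_{i+1}$.

The nodes compute the heights in parallel with the protocol of
Theorem~\ref{thm:lp}. A node $v$ is in an output state whenever it is quiet and
has obtained its point $z_v$. Let $i=h_v\bmod K$. If $w(z_v)=0$, it outputs its
free label. Otherwise, it outputs $r_i(z_v)$ if $i$ is interior, and a safe
label if not.

Every rounding in the sequence maps a point of cost zero to its free label.
Hence, in an output configuration, each edge either has a safe end, or has both
ends labeled according to the same rounding. So the labeling is feasible.

As $K\to\infty$, the cost of the label assigned to a point $z$, averaged over
$i$, tends to $\E\,w(r(z))$. Since $Z$ is finite, we can fix $K$ so that this
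average is at most $(\rho+\varepsilon)w(z)$ for all $z$. We then fix $q$ so
that $q^{-K}\le1+\varepsilon$. The heights are independent of the points $z_v$,
so the expected total cost is at most $(1+\varepsilon)^2(\rho+\varepsilon)\LP$.
Rescaling $\varepsilon$ gives the following theorem.

\begin{theorem}\label{thm:gap}
For every pairwise problem with integrality gap $\rho$ and every
$\varepsilon>0$, there is an nFSM protocol that is a
$(\rho+\varepsilon)$-approximation on every graph, with run-time $O(\log^2 n)$.
Its outputs need not be final.
\end{theorem}

\begin{corollary}\label{cor:bip}
For every $\varepsilon>0$, there is an nFSM protocol with run-time
$O(\log^2 n)$ that $(1+\varepsilon)$-approximates minimum vertex cover on every
bipartite graph, without being given the bipartition. The complement of the
cover is an independent set whose expected size is at least $1-\varepsilon$
times the maximum. The outputs need not be final.
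\end{corollary}

\begin{proof}
Solve the relaxation of vertex cover by Theorem~\ref{thm:lp}. Consider the
pairwise problem in which each node is marked left or right, and only edges
between the two sides must be covered. Its integrality gap is $1$, by K\H onig's
theorem. Round as above for this problem, taking the parity of $h_v$ as the
side of $v$. In addition, let $v$ join the cover if $w(z_v)>0$ and some
neighbor has the same height. Edges between unequal heights are covered by the
rounding. The other edges are covered by the additional rule.

Each block has equally many even and odd indices, up to one, and
Lemma~\ref{lem:minimax} applies to both sides. So the cost of the rounding is
bounded as before. By Observation~\ref{obs:raise}, with probability at least
$q^2$, the node $u$ that attains $H_v$ does so with a margin of $2$. Then every
neighbor $a$ of $v$ has $H_a=\delta_u-\dist(u,a)$, which differs from $H_v$
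because $G$ is bipartite. So the additional rule costs at most $1-q^2$ in
expectation for each node with $w(z_v)>0$. For $q$ close to $1$, this is at
most $\varepsilon\,w(z_v)$, and the first claim follows by rescaling
$\varepsilon$. The second holds because a minimum vertex cover of a bipartite
graph has at most $n/2$ nodes.
\end{proof}

\section{Dominating Set}\label{sec:ds}

We treat set cover, and derive the general result at the end. Some nodes are
\emph{elements} and some are \emph{sets}; a node may be both. A set $S$
contains only elements in $B(S,1)$. Whether it contains such an element is
determined by the inputs of the two nodes and by whether they coincide. Every
element lies in some set, and we want to cover all elements with few sets.

\paragraph{Outline of the Key Technical Ideas.}
Uncovered elements have prices that double from phase to phase, and a set
should be chosen only if its uncovered elements can pay for it. We represent a
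price as the reciprocal of the size of a nearby population of \emph{reference}
nodes. Halving the population then doubles the price.

The difficulty is to compare the total price of a set with a threshold. An
element may lie in $\Delta$ cheap sets, so the comparison has to be repeated
about $\log\Delta$ times, and an expensive set has to survive all repetitions.
We build a sufficiently sharp test out of two nested loops, each of which lasts
as long as a dying population. Its threshold varies from place to place, but
the variation turns out to be affordable.

\paragraph{Timers.}
In a \emph{timer} of radius $r$, all nodes draw lifetimes, and $T_v$ is the
longest lifetime in $B(v,r)$. Node $v$ can take part in exactly $T_v$
iterations of a loop by staying busy while its ball contains a live node. If
the ball has $N$ nodes and $L=1+\log_2N$, then
$\Prob(T_v\le k)=(1-2^{-k})^N$, and therefore
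\begin{equation}\label{eq:timer}
\E\,T_v\le L+2\le3L,\qquad \Prob(T_v<L/2)\le\exp\big(-\sqrt{N/2}\big).
\end{equation}
Elements use radius $2$ and sets use radius $4$. For an element $e$ and a set
$S$, let
\[
N_e=|B(e,2)|,\quad L_e=1+\log_2N_e,\qquad
N'_S=|B(S,4)|,\quad L'_S=1+\log_2N'_S .
\]
If $e\in S$, then $|S|\le N_e\le N'_S$. Let
$\lambda=\max\{\lambda_0,\ 1+4\log_2(\Delta+1)\}$, where $\lambda_0$ is a
sufficiently large constant. All $L_e$ and $L'_S$ are at most $\lambda$. These
numbers appear only in the analysis.

\paragraph{Races.}
A \emph{race} involves some contestants and a set $R$ of reference nodes. Let
$m_v$ be one plus the number of reference nodes in the ball of contestant $v$.
Each reference node draws two lifetimes. Take the longest first lifetime and
the longest second lifetime in the ball of $v$, and let $\tau_v$ be the smaller
of the two, or $0$ if $m_v=1$. Contestant $v$ draws a lifetime of its own, and
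\emph{wins} if it exceeds $\tau_v+1$. A race is a single loop, in which the
undecided contestants are busy.

\begin{lemma}\label{lem:race}
Let $A$ be a set of contestants and let $\mu=\sum_{v\in A}1/m_v$. The expected
number of winners in $A$ is at most $\mu$, and
\[
e^{-2\mu}\;\le\;\Prob(A\text{ has no winner})\;\le\;\frac{1}{1+\mu/10}.
\]
\end{lemma}

\begin{proof}
Given the reference lifetimes, the contestants win independently, with
probabilities $W_v=2^{-\tau_v-1}\le1/2$. Each of the two maxima $M$ that define
$\tau_v$ has $\E\,2^{-M}=\phi(m_v)$. Hence $\E W_v\le\phi(m_v)\le1/m_v$, which
gives the first claim. The lower bound follows from $1-W_v\ge e^{-2W_v}$ and
Jensen's inequality.

Next, $\Prob(\tau_v>k)\le\min\{1,(m_v2^{-k})^2\}$. So
$\E\,2^{\tau_v}=1+\sum_{k\ge0}2^k\,\Prob(\tau_v>k)\le5m_v$, and
$\E[1/W_v]\le10m_v$. We have $\prod_v(1-W_v)\le1/(1+\sum_vW_v)$. The right side
is a multiple of a harmonic mean, so it is concave and increasing in the
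variables $1/W_v$. Jensen's inequality gives the upper bound.
\end{proof}

To \emph{halve} $R$ is to delete each of its nodes independently with
probability $1/2$. A binomial variable $Y$ with parameters $N$ and $p$ has
$\E[1/(1+Y)]\le1/((N+1)p)$. In particular, halving at most doubles $1/m_v$ in
expectation.

\paragraph{The Protocol.}
There are two reference sets, $R$ for the elements and $R'$ for the sets. We
write $m_e=1+|R\cap B(e,2)|$ and $m'_S=1+|R'\cap B(S,4)|$. An element is
\emph{open} until it is covered by a chosen set or gives up. We use three
procedures.
\begin{itemize}
\item $\Sample$. Run a timer of radius $2$. Each open element $e$ of a set
under test takes part in $132\,T_e$ consecutive races against $R$. It is
\emph{flagged} if it wins at least one.
\item $\Test$. Run a timer of radius $4$. Each candidate set $S$ takes part in
$T_S$ consecutive calls of $\Sample$. It \emph{passes} if each of these calls
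flags an element of $S$.
\item $\Sweep$. Let $R'=V$, and let the \emph{candidates} be the sets with an
open element. While there are candidates, execute the following \emph{turn}.
Call $\Test$, and drop the candidates that do not pass. The remaining
candidates race against $R'$. The winners are chosen and cease to be
candidates. Then halve $R'$.
\end{itemize}
The main program starts with $R=V$ and executes phases $i=0,1,\dots$ while
there are open elements. A phase calls $\Sweep$, lets every open element with
$m_e=1$ give up, and then halves $R$.

At the end, all sets draw lifetimes, and each element that gave up chooses
those of its sets that lived longest. It recognizes them as the sets that die
in the iteration after which it has no live set. By~\eqref{eq:phi} and the
identity $\Prob(X\ge k)=2\,\Prob(X>k)$, it chooses at most $2$ sets in
expectation.

This is a local program of depth $5$, and it always produces a cover. A sweep
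is short because, once $R'$ is empty, a candidate wins each race with
probability $1/2$. So the run-time is $O(\log^5n)$. It remains to bound the
number of chosen sets.

\paragraph{The Test is Sharp.}
The \emph{price} of an element is $p_e=L_e/m_e$, and the \emph{load} $\ell_S$
of a set is the total price of its open elements. Call $S$ \emph{light} if
$\ell_S\le(\ln L'_S)/1600$. Call it \emph{heavy} if $|S|\ge\sqrt\lambda$ and
$\ell_S\ge\ln\lambda$.

\begin{lemma}\label{lem:test}
There is a constant $N_0$ such that a light candidate with $N'_S\ge N_0$ passes
$\Test$ with probability at most $1/4$. A heavy candidate fails with
probability $O(\lambda^{-2})$.
\end{lemma}

\begin{proof}
Let $P$ be the probability that a call of $\Sample$ flags no element of $S$.
Given its timer, let $\mu_j$ be the sum of $1/m_e$ over the open $e\in S$ with
$T_e\ge j$. Then $\sum_j\mu_j=\sum_eT_e/m_e$, which has expectation at most
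$3\ell_S$. Lemma~\ref{lem:race} and Jensen's inequality give
$P\ge\exp(-792\,\ell_S)$. For a light set, $P\ge1/\sqrt{L'_S}$.
By~\eqref{eq:timer}, it passes with probability at most
\[
\exp\big(-\sqrt{N'_S/2}\big)+\exp\big(-\sqrt{L'_S}/2\big),
\]
which is at most $1/4$ if $N'_S$ is large enough.

Let $S$ be heavy. By~\eqref{eq:timer}, all its open elements have
$T_e\ge L_e/2\ge\frac14\ln\lambda$, except with probability at most
$|S|\exp(-\sqrt{|S|/2})\le\lambda^{-3}$. In that case
\[
\sum_j\min\{1,\mu_j\}\ge\tfrac14\ln\lambda .
\]
Indeed, if $\mu_1\ge1$, then $\mu_j=\mu_1$ for all $j\le\min_eT_e$. If
$\mu_1<1$, then the sum equals $\sum_eT_e/m_e\ge\ell_S/2$. By
Lemma~\ref{lem:race}, a race with parameter $\mu$ has no winner with
probability at most $\exp(-\min\{1,\mu\}/11)$. Hence
$P\le\lambda^{-3}+\exp(-\frac{132}{44}\ln\lambda)=2\lambda^{-3}$. The test
makes at most $3\lambda$ calls in expectation.
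\end{proof}

\paragraph{Charges.}
In each phase, every element that is open at its start is charged
\[
\pi_e=\min\{1,\ p_e/\ln(2L_e)\}.
\]

\begin{lemma}\label{lem:charge}
For every set $S$, the expected total charge to the elements of $S$ is
$O(\lambda)$. So is the expected number of phases that start with an open
element in $S$.
\end{lemma}

\begin{proof}
Element $e$ is open in phase $i\ge1$ only if $R$ met $B(e,2)$ in phase $i-1$.
This has probability at most $2^{L_e-i}$. The sum of these probabilities over
$i>2L_e$ is at most $1/N_e\le1/|S|$. This proves the second claim. It also
shows that, up to an additive $1$, we need only count the charges to $e$ in
phases $i\le2L_e$.

Suppose that $|S|<\sqrt\lambda$. In phase $i$, we have $\E[1/m_e]\le2^i/N_e$.
So the expected charge to $e$ is at most
$\min\{1,\ 2^{i+1}L_e/N_e,\ 2^{L_e-i}\}$. The sum of these bounds over $i$ is
$O(\log\lambda)$, and the total for $S$ is $O(\sqrt\lambda\log\lambda)$.

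Now suppose that $|S|\ge\sqrt\lambda$, and let $\ell_i$ be the load of $S$ at
the start of phase $i$. Then $\ell_0\le\lambda$. During a sweep, the load can
only decrease. If it ends at $\ln\lambda$ or more, then $S$ was not chosen, so
it failed a test while it was heavy. The set is a candidate for $O(\lambda)$
turns in expectation. By Lemma~\ref{lem:test}, such a failure has probability
$O(1/\lambda)\le1/4$, conditionally on the start of the phase. Halving $R$ at
most doubles the load in expectation. Therefore
\[
\E\,\ell_{i+1}\le2\ln\lambda+\tfrac12\E\,\ell_i,
\qquad\text{and so}\qquad
\E\,\ell_i\le4\ln\lambda+2^{-i}\lambda .
\]
Elements with $L_e\ge\sqrt\lambda$ have $\pi_e\le2p_e/\ln\lambda$ and are
counted in phases $i\le2\lambda$. They contribute $O(\lambda)$. The other
elements have $\pi_e\le2p_e$ and are counted in phases $i\le2\sqrt\lambda$.
They contribute $O(\sqrt\lambda\ln\lambda+\lambda)$.
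\end{proof}

Fix an optimal cover. Summing Lemma~\ref{lem:charge} over its sets shows that
the total charge $\Phi$ to all elements satisfies
$\E\,\Phi=O(\lambda)\cdot\OPT$.

\paragraph{Paying for the Chosen Sets.}
Consider one sweep, conditionally on its start. For an element $e$, let
$\nu_j(e)$ be the sum of $1/m'_S$ over the sets $S\ni e$ that race in turn $j$.
Put $\nu_j(e)=0$ if $e$ is no longer open in that turn.

\begin{lemma}\label{lem:overlap}
$\E\sum_j\nu_j(e)\le21$.
\end{lemma}

\begin{proof}
The ball of a set $S\ni e$ includes all sets that contain $e$, so
$\nu_1(e)\le1$. Condition on the history before the race of turn $j$, with $e$
open. Let $Q$ be the probability that this race leaves $e$ uncovered.
Lemma~\ref{lem:race} gives $\nu_j(e)\,Q\le10(1-Q)$. No new candidates appear,
and the halving of $R'$ is independent of the race. So the conditional
expectation of $\nu_{j+1}(e)$ is at most $2\nu_j(e)\,Q\le20(1-Q)$. Summing over
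$j$ proves the lemma, since $e$ passes from open to covered at most once.
\end{proof}

\begin{lemma}\label{lem:setcover}
The expected number of chosen sets is $O(\lambda)\cdot\OPT$.
\end{lemma}

\begin{proof}
Let $S^*$ belong to the optimal cover. Every set $S$ that shares an element
with $S^*$ lies in $B(S^*,2)$, and $B(S^*,2)\subseteq B(S,4)$. Hence
\begin{equation}\label{eq:ball}
\sum_{S:\,S\cap S^*\neq\emptyset}1/N'_S\le1 .
\end{equation}
In particular, there are at most $N_0\cdot\OPT$ nonempty sets with $N'_S<N_0$.
We count them all as chosen and ignore them from now on.

In a given sweep, let $a_j^-$ be the sum of $1/m'_S$ over the light sets that
race in turn $j$. Let $a_j^+$ be the same sum over the other sets that race in
that turn. By Lemma~\ref{lem:race}, the sweep chooses at most
$\E\sum_j(a_j^-+a_j^+)$ sets in expectation.

A light set races in turn $j+1$ only if it raced in turn $j$ and then passed a
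test while light. Halving $R'$ at most doubles its term in expectation, and it
passes with probability at most $1/4$. Thus
$\E\,a^-_{j+1}\le\frac12\E(a_j^-+a_j^+)$, and consequently
\[
\E\sum_j(a_j^-+a_j^+)\le2\,\E\,a_1^-+2\,\E\sum_ja_j^+ .
\]

By~\eqref{eq:ball}, $a_1^-$ is at most the number of sets in the optimal cover
that have an open element. By Lemma~\ref{lem:charge}, these terms contribute
$O(\lambda)\cdot\OPT$ over all phases.

If $S$ is not light, the charges $\pi_e$ of its open elements sum to at least
$1/3200$, because $\ln(2L_e)\le2\ln L'_S$. Hence
$a_j^+\le3200\sum_e\pi_e\,\nu_j(e)$. By Lemma~\ref{lem:overlap}, these terms
contribute $O(\E\,\Phi)$ over all phases.

Finally, an element that gives up has $m_e=1$, so it is charged $1$ in that
phase. The sets chosen at the end therefore contribute at most $2\,\E\,\Phi$.
\end{proof}

\paragraph{General Covering Constraints.}
In a \emph{neighborhood covering problem}, each node receives one of $k$ types
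as its input, and a solution is a set $D\subseteq V$. The \emph{record} of a
node says whether it is in $D$ and, for each type, how many of its neighbors of
that type are in $D$, truncated at a constant $b$. Whether a node is
\emph{satisfied} is a function of its type and its record, monotone in the
record. The goal is a smallest $D$ that satisfies all nodes. We assume that
$D=V$ does so. Examples are dominating set, total dominating set, domination
with a fixed multiplicity, and set cover on its incidence graph.

Start with $D=\emptyset$ and repeat the following $bk+1$ times. The elements
are the unsatisfied nodes, and the sets are the nodes outside $D$. A set $u$
contains an element $e$ if adding $u$ to $D$ would change the record of $e$.
Solve this set cover instance, and add the chosen sets to $D$.

Let $D^*$ be an optimal solution. By monotonicity, $D\cup D^*$ satisfies all
nodes, so $D^*\setminus D$ covers all elements. By Lemma~\ref{lem:setcover},
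each repetition adds $O(\lambda)\,|D^*|$ nodes in expectation. It also
increases the record of every unsatisfied node. A record can increase at most
$bk+1$ times, so all nodes end up satisfied.

\begin{theorem}\label{thm:ds}
For every neighborhood covering problem, and in particular for minimum
dominating set, there is an nFSM protocol with final outputs that is an
$O(\log\Delta)$-approximation on every feasible instance, with run-time
$O(\log^5n)$.
\end{theorem}

\end{document}
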